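\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bl}{{\boldsymbol\ell}}
\newcommand{\bal}{{\boldsymbol\alpha}}
\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\bze}{{\boldsymbol\zeta}}
\newcommand{\jmax}{j_{\mathrm{max}}}
\newcommand{\jopt}{j_{\mathrm{opt}}}
\newcommand{\const}{\mathrm{const}}
\newcommand{\Zs}{Z_{\square}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{criterion}{Criterion}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[A two-sided truncation estimate for Gaussian interpolation]{A two-sided truncation estimate for stable Gaussian interpolation with the Hermite generating function}
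\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stable algorithms for interpolation with flat Gaussians expand the Gaussians in a better conditioned basis and cut the expansion at some degree $j$. For the Hermite generating function expansion, Kormann, Lasser \& Yurova bounded the truncation error from above by means of an inverse Vandermonde matrix. In this paper, we prove a two-sided estimate that does not need this matrix and applies to arbitrary distinct centers in any dimension. If the truncated basis is linearly independent and the first neglected block of coefficients has relative size $\theta\le\frac12(j+1)^{-1/4}$, then the whole tail has relative size between $\theta$ and $\frac{2}{\sqrt3}(j+1)^{1/4}\theta$. The exponent $1/4$ is optimal. For tolerances at most one, the resulting cut-off criterion selects an asymptotically minimal degree. For a fixed tolerance and $N$ scaled centers in a ball of radius $r$ about the origin, the worst case of this degree is asymptotic to $(\sqrt N+r)^2$. For collocation at the centers, under a similar smallness condition, we also bound the native space distance between the exact and the truncated interpolant from both sides.
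\end{abstract}

\maketitle

\section{Introduction}
Interpolation with Gaussians is often most accurate when the Gaussians are nearly flat. They are then almost linearly dependent, and a direct solution of the collocation system loses accuracy. The RBF-QR methods \cite{FP,FLF,FM} avoid this by expanding the Gaussians in a fixed system of functions and passing to a better basis of the same space. Kormann, Lasser \& Yurova \cite{KLY} obtained such an expansion, called HermiteGF expansion, from the generating function of the Hermite polynomials. It covers isotropic as well as anisotropic Gaussians.

Any implementation has to cut the expansion at a finite degree $j$. In dimension $d$ this leaves $\binom{j+d}{d}$ terms, so that $j$ should be no larger than necessary. The truncation estimate \cite[Theorem 4.1]{KLY} bounds the error $\delta\Psi$ of the stable basis as
\begin{equation}\label{eq:old}
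 \|\delta\Psi(\bx)\|_2^2\le\const_j\,R_j(\bx),
\end{equation}
where $R_j$ is an explicit tail of Mehler's series. The constant contains the inverse of a square Vandermonde matrix. This inverse does not exist for some simple sets of centers, and it blows up when two centers approach each other. Moreover, \eqref{eq:old} comes with no lower bound, and it does not by itself control the interpolant.

\subsection{The new truncation estimate}
In this paper, we show that the first neglected degree determines the truncation error up to a slowly growing factor. Suppose that the truncated basis is linearly independent. Let $\theta_j$ be the size of the expansion coefficients of degree $j+1$ and $\kappa_j$ the size of all neglected coefficients, both relative to the retained ones; see \eqref{eq:def}. Our main result, Theorem~\ref{thm:main}, gives
\[
 \theta_j^2\le\kappa_j^2\le\frac{\sqrt{j+1}\,\theta_j^2}{1-\sqrt{j+1}\,\theta_j^2}
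 \qquad\text{whenever }\sqrt{j+1}\,\theta_j^2<1.
\]
For a normalized basis, the right-hand side replaces $\const_j$ in \eqref{eq:old}. The number and the geometry of the centers, the dimension, and the shape matrix enter only through the computable number $\theta_j$. The order of the factor $\sqrt{j+1}$ cannot be improved. In the flat limit, for a fixed number of degrees beyond the interpolation degree, the new constant is exponentially smaller than $\const_j$ for all centers in 1D and for all triangular grids of scaled centers in a fixed dimension.

For a tolerance $\tau\le1$, let $\jopt$ be the least degree with $\kappa_j\le\tau$. The estimate yields a cut-off criterion that exceeds $\jopt$ by $O(\sqrt{\jopt\log \jopt})$ as $\jopt\to\infty$, uniformly in all parameters. For fixed $\tau$, we also determine the worst case of $\jopt$ asymptotically. Finally, we treat collocation at the centers. If a rescaled version of $\theta_j$ is small, then the truncated collocation system is solvable, and its solution obeys almost the same error bound as the exact Gaussian interpolant. No condition number enters. All results refer to exact arithmetic.

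\subsection{Previous truncation estimates}
Fornberg, Larsson \& Flyer \cite{FLF} and Fasshauer \& McCourt \cite{FM} choose the cut-off from the decay of a diagonal scaling matrix. Yurova \& Kormann \cite[Theorem 2.2]{YK} proved a one-dimensional bound whose constant depends on the coefficients of the interpolant in the Gaussian basis. The estimate \eqref{eq:old} is the closest predecessor of our work, and we know of no later improvement of it. For multiscale kernels, Griebel, Rieger \& Zwicknagl \cite{GRZ} couple the truncation index to the point set. Truncated Taylor expansions of the Gaussian kernel have been analyzed with absolute or regularized error measures; see \cite{CKS,Ahle}.

Our proofs compare Hadamard powers of a Gram matrix. Belton, Guillot, Khare \& Putinar \cite[Corollary 1.4]{BGKP} found the sharp constant for bounding one such power of an $N\times N$ matrix by the first $N$ powers. This gives bounds on $\kappa_j$ for $j\ge N-1$ that do not depend on the separation of the centers. Our main theorem also covers the smaller degrees that are used in several dimensions. For the worst case, we borrow an induction due to FitzGerald \& Horn \cite{FH}, which is also used in \cite{BGKP}.

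\subsection{Organization of the paper}
Section~\ref{sec:exp} recalls the expansion and fixes the notation. In Section~\ref{sec:cut}, we prove the two-sided estimate and formulate the criterion. The degree that it selects is analyzed in Section~\ref{sec:deg}, and the interpolant in Section~\ref{sec:int}. The examples in Section~\ref{sec:ex} establish the sharpness and the gain over \eqref{eq:old}. Section~\ref{sec:con} closes with open questions.

\section{HermiteGF expansion and stable bases}\label{sec:exp}
In this section, we write the construction of \cite{KLY} in a form that applies to all sets of distinct centers.

\subsection{HermiteGF expansion}
Let $\bx_1,\dots,\bx_N\in\R^d$ be distinct centers, let $E\in\R^{d\times d}$ be an invertible shape matrix, and let $\phi_k(\bx)=\exp(-\|E(\bx-\bx_k)\|_2^2)$. We fix an invertible $G\in\R^{d\times d}$, a parameter $t\in(0,1)$, and a shift $\bx_0\in\R^d$. With the tensor products $h_\bl$ of the physicists' Hermite polynomials, the \emph{HermiteGF functions} are
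\[
 H_\bl(\bx)=\frac{t^{|\bl|/2}}{\sqrt{2^{|\bl|}\bl!}}\,h_\bl\big(G^T(\bx-\bx_0)\big)\,\e^{-\|E(\bx-\bx_0)\|_2^2},\qquad\bl\in\mathbb{N}_0^d.
\]
In terms of the \emph{scaled centers} $\bz_k=\sqrt{2/t}\,G^{-1}E^TE(\bx_k-\bx_0)$, the expansion \cite[Proposition 2.2]{KLY} reads
\begin{equation}\label{eq:exp}
 \phi_k(\bx)=\exp\Big(\frac t2\|\bz_k\|_2^2-\|E(\bx_k-\bx_0)\|_2^2\Big)\sum_{\bl}\frac{\bz_k^\bl}{\sqrt{\bl!}}\,H_\bl(\bx).
\end{equation}
We collect the $H_\bl$, ordered by total degree, in a row vector $H$ and set
\[
 R_j(\bx)=\sum_{|\bl|>j}H_\bl(\bx)^2.
\]
This tail is finite and computable, since Mehler's formula gives $\sum_\bl H_\bl(\bx)^2$ in closed form \cite[(2.11)]{KLY}.

\subsection{Stable bases and their truncation}
Let $Z$ be the $N\times\infty$ matrix with entries $\bz_k^\bl/\sqrt{\bl!}$. By \eqref{eq:exp}, the bases $\Psi=(\psi_1,\dots,\psi_N)$ of the span of the Gaussians are given by
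\[
 \Psi(\bx)^T=BH(\bx)^T,\qquad B=YZ,\qquad Y\in\R^{N\times N}\text{ invertible}.
\]
The subscripts $n$, ${\le}j$, and ${>}j$ on $Z$, $B$, and $H$ select the columns of these total degrees. The truncated basis and its error are
\[
 \hat\Psi^T=B_{\le j}H_{\le j}^T,\qquad \delta\Psi^T=\Psi^T-\hat\Psi^T=B_{>j}H_{>j}^T.
\]
We call $j$ \emph{admissible} if $Z_{\le j}$ has rank $N$. This means that the functions in $\hat\Psi$ are linearly independent, which is necessary for interpolating with them. Equivalently, polynomials of degree at most $j$ interpolate all data at the centers. Hence every $j\ge N-1$ is admissible. For admissible $j$, we define
\begin{equation}\label{eq:def}
 \theta_j=\max_{\bal\ne0}\frac{\|B_{j+1}^T\bal\|_2}{\|B_{\le j}^T\bal\|_2},\qquad
 \kappa_j=\max_{\bal\ne0}\frac{\|B_{>j}^T\bal\|_2}{\|B_{\le j}^T\bal\|_2}.
\end{equation}
Thus $\kappa_j$ is the largest ratio of neglected to retained coefficients among all linear combinations of the Gaussians. Neither number depends on $Y$. In particular, $\theta_j=\|B_{\le j}^+B_{j+1}\|_2$, with the pseudoinverse $B_{\le j}^+$, is obtained from finitely many columns of any available basis. We call a basis \emph{normalized} at degree $j$ if $B_{\le j}$ has orthonormal rows. This can be arranged by a QR-decomposition of $B_{\le j}^T$.

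\subsection{Gram matrices and Fock space}
By the multinomial theorem,
\[
 Q_n:=Z_nZ_n^T=\Big(\frac{(\bz_k^T\bz_l)^n}{n!}\Big)_{k,l=1}^N.
\]
We set $K_j=\sum_{n\le j}Q_n$ and $K=\sum_{n\ge0}Q_n$, and write $A\preceq A'$ if $A'-A$ is positive semidefinite. The degree $j$ is admissible exactly if $K_j$ is positive definite, so that $K$ is always positive definite. Moreover, $\theta_j$ and $\kappa_j$ are the least nonnegative numbers with
\begin{equation}\label{eq:loewner}
 Q_{j+1}\preceq\theta_j^2K_j,\qquad K-K_j\preceq\kappa_j^2K_j.
\end{equation}

In Sections~\ref{sec:deg} and~\ref{sec:int}, we use the Fock space $\mathcal F$ of entire functions $F(\bxi)=\sum_\bl F_\bl\bxi^\bl$ with finite norm \cite{Bargmann}
\[
 \|F\|^2=\sum_\bl\bl!\,|F_\bl|^2=\pi^{-d}\int_{\mathbb{C}^d}|F(\bxi)|^2\e^{-\|\bxi\|_2^2}\,\mathrm{d}\bxi.
\]
The inner product of $F$ with $\e^{\mathbf y^T\bxi}$ is $F(\bar{\mathbf y})$. We denote by $\Pi_n$ the orthogonal projection onto the homogeneous polynomials of degree $n$, and we write $\Pi_{\le j}=\sum_{n\le j}\Pi_n$ and $(n)_m=n(n-1)\cdots(n-m+1)$. Comparing coefficients gives
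\begin{equation}\label{eq:fock}
 \Big\|\Pi_n\sum_k\alpha_k\e^{\bz_k^T\bxi}\Big\|^2=\bal^*Q_n\bal,\qquad
 \sum_{i_1,\dots,i_m=1}^d\|\partial_{i_1}\cdots\partial_{i_m}F\|^2=\sum_n(n)_m\|\Pi_nF\|^2.
\end{equation}

\section{Cut-off of the expansion}\label{sec:cut}
We first restate the known estimate in the present notation. We then derive the two-sided estimate and turn it into a cut-off criterion.

\subsection{State-of-the-art estimate}
Let $\Zs$ consist of the first $N$ columns of $Z$. In the notation of \cite{KLY}, it is the product $W_1D_1$ of a Vandermonde matrix and a diagonal matrix. The basis used there corresponds to $Y=\Zs^{-1}$. For this basis and $\binom{j+d}{d}\ge N$, \cite[Theorem 4.1]{KLY} states \eqref{eq:old} with
\begin{equation}\label{eq:const}
 \const_j=\|\Zs^{-1}\|_F^2\sum_{k=1}^N\frac{\e^{\|\bz_k\|_2^2}\,\|\bz_k\|_2^{2(j+1)}}{(j+1)!}.
\end{equation}
It follows from
\begin{equation}\label{eq:chain}
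 \|B_{>j}\|_2^2\le\|\Zs^{-1}\|_F^2\,\|Z_{>j}\|_F^2\le\const_j,
\end{equation}
where the second inequality is strict unless all $\bz_k$ vanish. The first inequality ignores the cancellation in the product $\Zs^{-1}Z_{>j}$. It also needs $\Zs$ to be invertible. This fails, for instance, when the scaled centers form a $3\times3$ tensor grid: the first nine monomials include a pure cube, which agrees with a quadratic polynomial on the grid.

\subsection{New two-sided estimate}
If the monomials of degree $j+1$ agree on the centers with polynomials of lower degree, then multiplication by further monomials shows the same for all higher degrees. The following lemma makes this classical observation quantitative. We denote Hadamard products and powers by $\circ$.

\begin{lemma}[Degree shift]\label{lem:shift}
Let $m\ge0$. If $A\preceq A'$, then $Q_1^{\circ m}\circ A\preceq Q_1^{\circ m}\circ A'$. Moreover, $Q_1^{\circ m}\circ Q_n=(n+m)_m\,Q_{n+m}$. In particular, for admissible $j$,
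\begin{equation}\label{eq:shift}
 Q_{j+1+m}\preceq\theta_j^2\sum_{i=0}^j\frac{(j+1)!\,(i+m)!}{i!\,(j+1+m)!}\,Q_{i+m}.
\end{equation}
\end{lemma}
\begin{proof}
By the Schur product theorem, Hadamard products of positive semidefinite matrices are positive semidefinite. This gives the first assertion. The second holds entry by entry. Applying both to the first inequality in \eqref{eq:loewner} yields \eqref{eq:shift}.
\end{proof}

Before stating the estimate, we introduce
\[
 c_j=4^j\Big/\binom{2j+1}{j},\qquad \eta_j=c_j\theta_j^2.
\]
We have $c_0=1$ and $c_{j+1}/c_j=\frac{2j+4}{2j+3}\le\sqrt{\frac{j+2}{j+1}}$, so that $c_j\le\sqrt{j+1}$. By Stirling's formula, $c_j\sim\frac12\sqrt{\pi j}$.

\begin{theorem}[Two-sided truncation estimate]\label{thm:main}
For distinct centers in $\R^d$ and every admissible degree $j$,
\begin{equation}\label{eq:key}
 K-K_j\preceq\eta_jK.
\end{equation}
If $\eta_j<1$, then
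\begin{equation}\label{eq:two}
 \theta_j^2\le\kappa_j^2\le\frac{\eta_j}{1-\eta_j},
\end{equation}
and the truncation error of every basis $\Psi$ satisfies, for all $\bx\in\R^d$,
\begin{equation}\label{eq:new}
 \|\delta\Psi(\bx)\|_2^2\le C_j\,R_j(\bx),\qquad C_j:=\|B_{\le j}\|_2^2\,\frac{\eta_j}{1-\eta_j}.
\end{equation}
Conversely, if $\|\delta\Psi(\bx)\|_2^2\le C\,R_j(\bx)$ for all $\bx\in\R^d$, then
\begin{equation}\label{eq:conv}
 C\ge(1-t)^d\binom{j+d}{d-1}^{-1}\|B_{\le j}^+\|_2^{-2}\,\theta_j^2.
\end{equation}
For a normalized basis, $\|B_{\le j}\|_2=\|B_{\le j}^+\|_2=1$.
\end{theorem}
\begin{proof}
We sum \eqref{eq:shift} over $m\ge0$ and collect the terms with $i+m=n$, which is allowed since all terms are positive semidefinite. This gives
\[
 K-K_j\preceq\theta_j^2\sum_{n\ge0}w_nQ_n,\qquad
 w_n=\sum_{i=0}^{\min(n,j)}\frac{(j+1)!\,n!}{i!\,(n+j+1-i)!}.
\]
For $n\ge j$, the sum has $j+1$ terms, and each decreases with $n$ because $j+1-i\ge1$. For $n\le j$, we substitute $m=n-i$ and obtain
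\[
 w_n=\sum_{m=0}^n\frac{(j+1)!}{(j+1+m)!}\,(n)_m,
\]
which increases with $n$. Hence, for all $n$,
\[
 w_n\le w_j=\binom{2j+1}{j}^{-1}\sum_{i=0}^j\binom{2j+1}{i}=c_j,
\]
and \eqref{eq:key} follows. Written as $(1-\eta_j)(K-K_j)\preceq\eta_jK_j$, it gives the upper bound in \eqref{eq:two}. The lower bound holds because $Q_{j+1}\preceq K-K_j$. By \eqref{eq:def}, we have $\|B_{>j}\|_2\le\kappa_j\|B_{\le j}\|_2$. Together with
\begin{equation}\label{eq:op}
 \|\delta\Psi(\bx)\|_2^2\le\|B_{>j}\|_2^2\,R_j(\bx),
\end{equation}
this proves \eqref{eq:new}.

For the converse, we use the weight
\[
 w(\bx)=\pi^{-d/2}|\det G|\exp\big(2\|E(\bx-\bx_0)\|_2^2-\|G^T(\bx-\bx_0)\|_2^2\big).
\]
The $H_\bl$ are orthogonal in $L^2(w)$ with squared norms $t^{|\bl|}$. Therefore,
\[
 \int_{\R^d}\|\delta\Psi\|_2^2\,w\,\mathrm{d}\bx=\sum_{n>j}t^n\|B_n\|_F^2\ge t^{j+1}\|B_{\le j}^+\|_2^{-2}\,\theta_j^2.
\]
Every multi-index of degree greater than $j$ is the sum of one of degree $j+1$ and an arbitrary one, so that
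\[
 \int_{\R^d}R_j\,w\,\mathrm{d}\bx=\sum_{|\bl|>j}t^{|\bl|}\le t^{j+1}\binom{j+d}{d-1}(1-t)^{-d}.
\]
Comparing the two integrals, we obtain \eqref{eq:conv}.
\end{proof}

For a normalized basis with $\eta_j\le\frac12$ and fixed $d$ and $t$, the constant $C_j$ is thus optimal up to a factor polynomial in $j$, for each individual set of centers. Next, we show that the condition $\eta_j<1$ always holds from some degree on, and that further blocks make the estimate of $\|B_{>j}\|_2$ arbitrarily tight.

\begin{proposition}[Monotonicity and look-ahead]\label{prop:look}
For admissible $j$, we have $\eta_{j+1}\le\frac{2j+2}{2j+3}\eta_j$, and $\eta_j\to0$ faster than any exponential. For a fixed basis, any $j\ge0$, and any admissible $J>j$ with $\eta_J<1$,
\begin{equation}\label{eq:look}
 \|(B_{j+1},\dots,B_J)\|_2^2\le\|B_{>j}\|_2^2\le\|(B_{j+1},\dots,B_J)\|_2^2+C_J,
\end{equation}
where $C_J\to0$ as $J\to\infty$.
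\end{proposition}
\begin{proof}
Taking $m=1$ in \eqref{eq:shift} gives $\theta_{j+1}^2\le\frac{j+1}{j+2}\theta_j^2$, and we multiply by $c_{j+1}=\frac{2j+4}{2j+3}c_j$. For $j\ge N-1$ and $r=\max_k\|\bz_k\|_2$, we have
\[
 \theta_j^2\le\|K_{N-1}^{-1}\|_2\operatorname{tr}Q_{j+1}\le\|K_{N-1}^{-1}\|_2\,\frac{Nr^{2(j+1)}}{(j+1)!},
\]
which proves the decay. Finally, \eqref{eq:look} follows from $\|B_{>J}\|_2^2\le C_J$, and $C_J\to0$ since $\|B_{\le J}\|_2\le\|B\|_2<\infty$.
\end{proof}

\begin{remark}[Comparison of the constants]
We do not claim that $C_j\le\const_j$ in every instance. However, by \eqref{eq:op}, the right-hand side of \eqref{eq:look} is also a valid constant. By \eqref{eq:chain}, it is strictly smaller than $\const_j$ for all large $J$, whenever $Y=\Zs^{-1}$ exists and some $\bz_k\ne0$.
\end{remark}

Theorem~\ref{thm:main} leads to the following rule.

\begin{criterion}\label{crit}
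Given a tolerance $\tau\in(0,1]$, take as $\jmax$ the least admissible $j$ with
\[
 c_j\,\|B_{\le j}^+B_{j+1}\|_2^2\le\frac{\tau^2}{1+\tau^2}.
\]
\end{criterion}

It guarantees $\kappa_j\le\tau$ for $j=\jmax$, and hence $\|\delta\Psi(\bx)\|_2^2\le\tau^2R_j(\bx)$ for a normalized basis. By Proposition~\ref{prop:look}, the test is passed after finitely many steps, and all later degrees pass it as well.

\section{The cut-off degree}\label{sec:deg}
In this section, we fix $\tau\in(0,1]$ and let $\jopt$ be the least admissible degree with $\kappa_j\le\tau$. We first compare $\jmax$ with $\jopt$ for given centers and then determine how large $\jopt$ can be. Both parts use the following version of Chernoff's bound.

\begin{lemma}[Exponential moments]\label{lem:chernoff}
Let $\beta\ge1$ and $\varrho>0$. If $\sum_n\lambda^nQ_n\preceq\beta\,\e^{(\lambda-1)\varrho^2}K$ for all $\lambda\ge1$, then
\[
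 \sqrt{\jopt}\le\varrho+\sqrt{\log\big(\beta(1+\tau^{-2})\big)}.
\]
\end{lemma}
\begin{proof}
Denote the right-hand side by $b$, and take $j=\lceil b^2\rceil-1<b^2$ and $\lambda=\sqrt{j+1}/\varrho\ge1$. Using $\log\lambda\ge1-1/\lambda$, we get
\[
 K-K_j\preceq\lambda^{-j-1}\sum_n\lambda^nQ_n\preceq\beta\,\e^{-(\sqrt{j+1}-\varrho)^2}K\preceq\frac{\tau^2}{1+\tau^2}K.
\]
Hence $K\preceq(1+\tau^2)K_j$, so that $j$ is admissible and $\kappa_j\le\tau$.
\end{proof}

\subsection{Given centers}
We define the \emph{effective degree} $\mu$ as the least number with $\sum_n nQ_n\preceq\mu K$.

\begin{lemma}[Effective degree]\label{lem:mu}
For all $m\ge0$ and all admissible $j$,
\[
 Q_1^{\circ m}\circ K=\sum_n(n)_m\,Q_n\preceq\mu^mK\qquad\text{and}\qquad\sqrt\mu\le\sqrt j+\kappa_j.
\]
\end{lemma}
\begin{proof}
By definition, $Q_1\circ K\preceq\mu K$, and the first assertion follows from Lemma~\ref{lem:shift} by induction. For the second, we may assume $\mu>j$. We choose $\bal$ such that the numbers $q_n=\bal^TQ_n\bal$ satisfy $\sum_nq_n=1$ and $\sum_nnq_n=\mu$. They form a probability distribution with mean $\mu$ and variance
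\[
 \sum_n(n)_2\,q_n+\mu-\mu^2\le\mu.
\]
By \eqref{eq:loewner} and Cantelli's one-sided Chebyshev inequality,
\[
 \frac1{1+\kappa_j^2}\le\sum_{n\le j}q_n\le\frac{\mu}{\mu+(\mu-j)^2}.
\]
Hence $\sqrt\mu-\sqrt j\le(\mu-j)/\sqrt\mu\le\kappa_j$.
\end{proof}

\begin{theorem}[Optimality of the criterion]\label{thm:opt}
For distinct centers in $\R^d$ and $\tau\in(0,1]$,
\begin{equation}\label{eq:mu}
 \sqrt\mu-\tau\le\sqrt{\jopt}\le\sqrt\mu+\sqrt{\log(1+\tau^{-2})}.
\end{equation}
With an absolute constant $C$, the degree selected by Criterion~\ref{crit} satisfies
\[
 \jopt\le\jmax\le\jopt+C\sqrt{(\jopt+1)\log(\jopt+2)}.
\]
\end{theorem}
\begin{proof}
The lower bound in \eqref{eq:mu} is contained in Lemma~\ref{lem:mu}. From the same lemma and
\begin{equation}\label{eq:binom}
 \lambda^n=\sum_{m\ge0}\frac{(\lambda-1)^m}{m!}\,(n)_m,
\end{equation}
we get $\sum_n\lambda^nQ_n\preceq\e^{(\lambda-1)\mu}K$ for $\lambda\ge1$. Lemma~\ref{lem:chernoff} with $\beta=1$ and $\varrho\downarrow\sqrt\mu$ gives the upper bound.

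The inequality $\jopt\le\jmax$ follows from \eqref{eq:two}. Now let $j=\jopt$ and $n=j+1$. Then $Q_n\preceq\tau^2K$, $K\preceq2K_j$, and $\mu\le(\sqrt j+1)^2\le n+2\sqrt n$. By Lemmas~\ref{lem:shift} and~\ref{lem:mu},
\[
 (n+m)_m\,Q_{n+m}\preceq\tau^2\mu^mK\preceq2\tau^2\mu^mK_{j+m}.
\]
Therefore,
\[
 \eta_{j+m}\le2\tau^2\,b(n,m),\qquad b(n,m)=\sqrt{n+m}\,\prod_{i=1}^m\frac{n+2\sqrt n}{n+i},
\]
and $\jmax\le j+m$ as soon as $b(n,m)\le\frac14$. For $i\le n$, the logarithm of the $i$-th factor is at most $\frac{2\sqrt n-i}{n+i}\le\frac2{\sqrt n}-\frac i{2n}$. Hence,
\[
 b(n,m)\le\sqrt{2n}\,\exp\Big(\frac{2m}{\sqrt n}-\frac{m^2}{4n}\Big)\qquad\text{for }m\le n.
\]
For $m=\lceil2\sqrt{n\log n}\,\rceil$, this tends to zero as $n\to\infty$, which settles all $n$ above an absolute threshold. For each of the finitely many remaining $n$, we have $b(n,m)\to0$ as $m\to\infty$, and we enlarge $C$ accordingly.
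\end{proof}

\subsection{The worst case}
We now assume only that $\|\bz_k\|_2\le r$ for all $k$, and we set $\varrho_N=\sqrt{N+1}+r$. We first estimate the exponential moments in 1D and then pass to any dimension.

\begin{lemma}[Uniform moment bound]\label{lem:uniform}
If $\|\bz_k\|_2\le r$ for all $k$, then for all $\lambda\ge1$,
\[
 \sum_n\lambda^nQ_n\preceq b_NK,\qquad b_N=(N+1)\,\varrho_N^2\,\e^{(\lambda-1)\varrho_N^2}.
\]
\end{lemma}
\begin{proof}
Let $d=1$ and let $V\subset\mathcal F$ be the complex span of the functions $\e^{z_k\xi}$. The derivative $\partial$ maps $V$ to itself with eigenvalues $z_k$. We estimate its resolvent on the circle $|\omega|=\varrho_N$. For every $\omega\in\mathbb{C}$, the operator
\[
 (U_\omega F)(\xi)=\e^{-\omega\xi-|\omega|^2/2}F(\xi+\bar\omega)
\]
is unitary on $\mathcal F$, by the integral form of the norm, and satisfies $\partial U_\omega=U_\omega(\partial-\omega)$. Let $F\in V$ with $\|F\|=1$. Then $\tilde F=U_\omega F$ is a linear combination of the functions $\e^{y_k\xi}$, where $y_k=z_k-\omega$ and $|y_k|^2\ge N+1$. Consider the canonical product
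\[
 \chi(\xi)=\prod_{k=1}^N\Big(1-\frac{\xi}{\bar y_k}\Big)\e^{\xi/\bar y_k}.
\]
The classical inequality $|(1-u)\e^u|^2=(1-2\operatorname{Re}u+|u|^2)\e^{2\operatorname{Re}u}\le\e^{|u|^2}$, known from Carleman's resolvent estimate, gives $|\chi(\xi)|^2\le\e^{N|\xi|^2/(N+1)}$. Hence $\|\chi\|^2\le N+1$. Since $\chi(\bar y_k)=0$ for all $k$, the function $\chi$ is orthogonal to $\tilde F$. Since $\chi(0)=1$, Bessel's inequality for the constant function $1$ yields $|\tilde F(0)|^2+\|\chi\|^{-2}\le1$. With \eqref{eq:fock}, we obtain
\[
 \|(\partial-\omega)F\|^2=\|\partial\tilde F\|^2\ge1-|\tilde F(0)|^2\ge\frac1{N+1}.
\]
Thus $(\omega-\partial)^{-1}$ has norm at most $\sqrt{N+1}$ on $V$. By Cauchy's formula, $\partial^m$ has norm at most $\sqrt{N+1}\,\varrho_N^{m+1}$ on $V$. By \eqref{eq:fock}, this means $\sum_n(n)_mQ_n\preceq(N+1)\varrho_N^{2m+2}K$, and \eqref{eq:binom} gives the assertion for $d=1$.

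For general $d$, we follow the induction of FitzGerald \& Horn \cite{FH}. Let $g_N(u)=b_N\e^u-\e^{\lambda u}$, and write $g[A]$ for the entrywise application of a function $g$. We claim that $g_N[A]\succeq0$ for every real positive semidefinite $N\times N$ matrix $A$ with diagonal entries at most $r^2$. The lemma is the case $A=Q_1$. By the first part and continuity, the claim holds for $A=\ba\ba^T$ with $\ba\in[-r,r]^N$, and in particular for $N=1$.

For $N\ge2$, let $\ba$ be the last column of $A$ divided by $\sqrt{A_{NN}}$, or $\ba=0$ if $A_{NN}=0$. Then $A-\ba\ba^T$ is positive semidefinite, its last row and column vanish, and $\ba\in[-r,r]^N$. The matrices $A_v=vA+(1-v)\ba\ba^T$, $0\le v\le1$, are positive semidefinite with diagonal entries at most $r^2$, and
\[
 g_N[A]=g_N[\ba\ba^T]+\int_0^1(A-\ba\ba^T)\circ g_N'[A_v]\,\mathrm{d}v.
\]
We have $g_N'(u)=\lambda g_{N-1}(u)+(b_N-\lambda b_{N-1})\e^u$. Here $b_N\ge\lambda b_{N-1}$, because $\varrho_N^2\ge\varrho_{N-1}^2+1$ and $\e^{\lambda-1}\ge\lambda$. By induction and the Schur product theorem, the leading block of order $N-1$ of $g_N'[A_v]$ is positive semidefinite. Hence so is the integrand, which proves the claim.
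\end{proof}

\begin{theorem}[Worst-case degree]\label{thm:worst}
Let $N,d\ge1$, $r>0$, and $\tau\in(0,1]$. For all distinct centers with $\|\bz_k\|_2\le r$,
\[
 \sqrt{\jopt}\le\sqrt{N+1}+r+\sqrt{\log\big((N+1)\,\varrho_N^2\,(1+\tau^{-2})\big)},
\]
and there are such centers with $\sqrt{\jopt}\ge\sqrt N+r-3$.
\end{theorem}
\begin{proof}
The upper bound follows from Lemmas~\ref{lem:chernoff} and~\ref{lem:uniform}. For the lower bound, we place the scaled centers on a coordinate axis, so that we may assume $d=1$. Take $z_k=r-(k-1)\delta$ with small $\delta>0$. By \eqref{eq:fock}, $\sqrt\mu$ is the norm of $\partial$ on $V$, which equals the norm of $\partial+r$ on $U_rV$. For every polynomial $p$ of degree less than $N$, the space $U_rV$ contains $p((1-\e^{-\delta\xi})/\delta)$. By dominated convergence, this function and its derivative converge in $\mathcal F$ to $p$ and $p'$ as $\delta\to0$. We choose $m=\lceil\sqrt N\,\rceil$ and $p(\xi)=\sum_{n=N-m}^{N-1}\xi^n/\sqrt{n!}$. Then
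\[
 \liminf_{\delta\to0}\sqrt\mu-r\ge\frac{\langle p',p\rangle}{\|p\|^2}=\frac1m\sum_{n=N-m+1}^{N-1}\sqrt n\ge\Big(1-\frac1{\sqrt N}\Big)(\sqrt N-1)>\sqrt N-2,
\]
and \eqref{eq:mu} completes the proof.
\end{proof}

For fixed $\tau$, the worst case of $\jopt$ is therefore $(1+o(1))(\sqrt N+r)^2$ as $\sqrt N+r\to\infty$, uniformly in $d$. By Theorem~\ref{thm:opt}, the same holds for $\jmax$. In particular, $\jmax$ stays bounded when centers coalesce.

\section{The truncated HermiteGF interpolant}\label{sec:int}
In this section, we pass from the basis to the interpolant, with the centers as collocation points. We compare the Gaussian interpolant $s$ with the interpolant $\hat s$ of the same data from the span of $\hat\Psi$. Neither depends on $Y$.

We use the variables $\bxi=\sqrt2E(\bx-\bx_0)$ and $\bze_k=\sqrt2E(\bx_k-\bx_0)$. The native space $\mathcal N$ of the Gaussian kernel consists of the functions $\e^{-\|\bxi\|_2^2/2}F(\bxi)$, where $F\in\mathcal F$ has real coefficients, and its norm is $\|F\|$; see \cite{SHS}. We identify such a function with $F$. The Gaussians then span the real space $V=\operatorname{span}\{\e^{\bze_k^T\bxi}\}$. A function vanishes at all centers exactly if it is orthogonal to $V$. Hence the Gaussian interpolant of $f\in\mathcal N$ is the orthogonal projection $\Pi_Vf$. The power function $\mathcal P(\bx)$ is the distance from the Gaussian centered at $\bx$ to $V$. Every $g\perp V$ satisfies $|g(\bx)|\le\mathcal P(\bx)\|g\|$, which gives the standard bound $|f(\bx)-s(\bx)|\le\mathcal P(\bx)\|f\|$; see \cite[Chapter 11]{Wendland}.

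A tilde on $\theta_j$, $\kappa_j$, $\eta_j$, or $\mu$ indicates that the points $\bze_k$ replace the $\bz_k$. This linear change does not affect admissibility. We also set
\[
 S=EG^{-T}G^{-1}E^T,\qquad\sigma=\|S\|_F,\qquad
 \rho_j=\tfrac12\big(1+\e^{2\sigma(j+1)}\big)\sqrt{\tilde\eta_j}.
\]
By Proposition~\ref{prop:look}, $\rho_j\to0$ as $j\to\infty$.

\begin{lemma}[Truncation in the native space]\label{lem:native}
Let $j$ be admissible with $\rho_j^2\le\frac12$. For $F\in V$, let $\hat F$ be its HermiteGF expansion cut at degree $j$. Then $\hat F$ is a polynomial of degree at most $j$, and $\|F-\hat F\|\le\rho_j\|F\|$.
\end{lemma}
\begin{proof}
The operator $L=\frac12\nabla^TS\nabla$ maps both $V$ and the space of polynomials of degree at most $j+2$ to themselves, so that its exponential is defined on these spaces. For an arbitrary center with variables $\bze$ and $\bz=t^{-1/2}G^{-1}E^T\bze$, the expansion \eqref{eq:exp} becomes
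\[
 \e^{\|\bxi\|_2^2/2}\sum_\bl\frac{\bz^\bl}{\sqrt{\bl!}}H_\bl(\bx)=\exp\big(\bze^T\bxi-\tfrac12\bze^TS\bze\big).
\]
The part of the right-hand side that is homogeneous of degree $n$ in $\bze$ equals $\e^{-L}(\bze^T\bxi)^n/n!$. Since $L\e^{\bze^T\bxi}=\frac12(\bze^TS\bze)\,\e^{\bze^T\bxi}$, we conclude that
\[
 \hat F=\e^{-L}\,\Pi_{\le j}\,\e^{L}F\qquad\text{for }F\in V.
\]
We differentiate $\e^{-vL}\Pi_{\le j}\e^{vL}F$ with respect to $v$ and use $\Pi_{\le j}L=L\Pi_{\le j+2}$. This gives
\begin{equation}\label{eq:duhamel}
 \hat F-\Pi_{\le j}F=\int_0^1\e^{-vL}L\,(\Pi_{j+1}+\Pi_{j+2})\,\e^{vL}F\,\mathrm{d}v.
\end{equation}

Let $b=\sigma(j+1)$. By the Cauchy--Schwarz inequality and \eqref{eq:fock},
\[
 \|Lg\|^2\le\frac{\sigma^2}4\sum_n(n)_2\,\|\Pi_ng\|^2.
\]
Hence $L$ has norm at most $b$ on the polynomials of degree at most $j+2$. Since $\tilde\eta_j\le\rho_j^2\le\frac12$, Theorem~\ref{thm:main} gives $\tilde\kappa_j\le1$. By Lemma~\ref{lem:mu}, the norm of $L$ on $V$ is then at most $\frac\sigma2\tilde\mu\le\frac\sigma2(\sqrt j+1)^2\le b$. Finally, \eqref{eq:key} states that $\|g-\Pi_{\le j}g\|\le\sqrt{\tilde\eta_j}\,\|g\|$ for $g\in V$. We apply this to $g=F$ and to $g=\e^{vL}F$ in \eqref{eq:duhamel}, and obtain
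\[
 \|F-\hat F\|\le\sqrt{\tilde\eta_j}\,\Big(1+\int_0^1b\,\e^{2vb}\,\mathrm{d}v\Big)\|F\|=\rho_j\|F\|.\qedhere
\]
\end{proof}

\begin{theorem}[Truncation error of the interpolant]\label{thm:int}
Let the collocation points be the centers, and let $j$ be admissible with $\rho_j^2\le\frac12$. Then $\hat s$ exists and is unique for all data. In the native space norm, with the maximum taken over all nonzero data,
\begin{equation}\label{eq:int}
 \tilde\theta_j\le\max\frac{\|s-\hat s\|}{\|s\|}\le\frac{\rho_j}{\sqrt{1-\rho_j^2}}.
\end{equation}
If the data are the values of some $f\in\mathcal N$, then for all $\bx\in\R^d$,
\[
 |f(\bx)-\hat s(\bx)|\le\frac{\mathcal P(\bx)\,\|f\|}{\sqrt{1-\rho_j^2}}.
\]
\end{theorem}
\begin{proof}
The span $\hat V$ of $\hat\Psi$ has dimension $N$. By Lemma~\ref{lem:native}, every unit vector of $V$ has distance at most $\rho_j$ from $\hat V$. Hence all singular values of the orthogonal projection $V\to\hat V$ are at least $(1-\rho_j^2)^{1/2}$. The dimensions being equal, the same holds for its adjoint $\Pi_V\colon\hat V\to V$. The collocation conditions are equivalent to $\Pi_V\hat s=s$. They thus have a unique solution, and $\|s\|^2\ge(1-\rho_j^2)\|\hat s\|^2$. Since
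\begin{equation}\label{eq:pyth}
 \|s-\hat s\|^2=\|\hat s\|^2-\|s\|^2,
\end{equation}
the upper bound in \eqref{eq:int} follows.

For the lower bound, we take the data from a nonzero $s\in V$ with $\|s\|^2=(1+\tilde\kappa_j^2)\|\Pi_{\le j}s\|^2$. As $\hat s$ has degree at most $j$,
\[
 \|s\|^2=\langle s,\hat s\rangle\le\|\Pi_{\le j}s\|\,\|\hat s\|.
\]
Hence $\|\hat s\|^2\ge(1+\tilde\kappa_j^2)\|s\|^2$, and \eqref{eq:pyth} gives $\|s-\hat s\|\ge\tilde\kappa_j\|s\|\ge\tilde\theta_j\|s\|$.

Finally, $f-\hat s$ is orthogonal to $V$. By $\|f\|^2=\|f-s\|^2+\|s\|^2$ and the Cauchy--Schwarz inequality,
\[
 \|f-\hat s\|\le\|f-s\|+\frac{\rho_j}{\sqrt{1-\rho_j^2}}\,\|s\|\le\frac{\|f\|}{\sqrt{1-\rho_j^2}},
\]
which implies the pointwise bound.
\end{proof}

\begin{remark}[The flat regime]
For $E=\varepsilon\,\mathrm{Id}$ and $G=\gamma\,\mathrm{Id}$, we have $\sigma=\sqrt d\,\varepsilon^2/\gamma^2$. As long as $\sigma(j+1)\le1$, the two sides of \eqref{eq:int} differ by a factor $O((j+1)^{1/4})$. A coarse tolerance already preserves the standard error bound: for $\rho_j\le0.1$, the truncation increases it by less than one percent.
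\end{remark}

\section{Examples}\label{sec:ex}
In this section, we evaluate the estimate analytically for two families of centers.

\subsection{Sharpness of the constant}
A single Gaussian shows that no bound in terms of $j$ and $\theta_j$ alone can have a better order than \eqref{eq:two}.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $N=1$ and $\|\bz_1\|_2^2=j-y\sqrt j$ with fixed $y\ge0$, and let $p$ be the standard normal distribution function. Then, as $j\to\infty$,
\[
 \kappa_j^2\to\frac{1-p(y)}{p(y)},\qquad\sqrt j\,\theta_j^2\to\frac{p'(y)}{p(y)}.
\]
Moreover, any sequence that can replace $c_j$ in \eqref{eq:key} is at least $(2^{-1/2}-o(1))\,c_j$.
\end{proposition}
\begin{proof}
The numbers $Q_n/K$ are the Poisson probabilities with mean $j-y\sqrt j$. The central limit theorem gives $K_j/K\to p(y)$, and Stirling's formula gives $\sqrt j\,Q_{j+1}/K\to p'(y)$. Both limits follow. For $y=0$, we obtain $(K-K_j)/K\to\frac12$ and $\eta_j\to2^{-1/2}$, which proves the last assertion.
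\end{proof}

Both limits can be made arbitrarily small by choosing $y$ large. Thus $\kappa_j^2/\theta_j^2$ can be of order $\sqrt j$ at every fixed tolerance.

\subsection{Comparison in the flat limit}
We consider scaled centers on a \emph{triangular grid} of degree $P\ge1$,
\[
 \{(u_{1,k_1},\dots,u_{d,k_d}):|\bk|\le P\},\qquad N=\binom{P+d}{d},
\]
where $u_{i,0},\dots,u_{i,P}$ are arbitrary distinct reals for each $i$. In 1D, every set of at least two centers is of this form. By Newton's formula, interpolation on this grid by polynomials of degree at most $P$ is uniquely solvable, so that $\Zs$ is invertible. For $|\bk|=P$, the coefficient of $\bz^\bk$ in the interpolant is the tensor product divided difference on the points $u_{i,0},\dots,u_{i,k_i}$, $i=1,\dots,d$.

\begin{proposition}[Exponential gain]\label{prop:gain}
Let the scaled centers form a triangular grid of degree $P$, let $Y=\Zs^{-1}$, and let $m=j+1-P\ge1$. Replace $E$ by $\varepsilon E$ and keep all other parameters fixed. Then
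\[
 \limsup_{\varepsilon\to0}\frac{C_j}{\const_j}\le\frac{N\,d^m\,(j+1)^{2m+3/2}}{4^{P-1}}.
\]
\end{proposition}
\begin{proof}
The scaled centers and $r=\max_k\|\bz_k\|_2$ are proportional to $\varepsilon^2$. We index the rows of $B$ by the multi-indices $|\bk|\le P$. Then $B_{\bk\bl}$ is the coefficient of $\bz^\bk/\sqrt{\bk!}$ in the interpolant of $\bz^\bl/\sqrt{\bl!}$, and it is proportional to $r^{|\bl|-|\bk|}$. Since $B_{\le P}=\mathrm{Id}$, we get $\|B_{\le j}\|_2\to1$ and $\theta_j\le\|B_{j+1}\|_F\to0$.

Let $|\bk|=P$ and $|\bl|=j+1$. The entry $B_{\bk\bl}$ vanishes unless $\bl\ge\bk$ componentwise, which leaves at most $d^m$ indices $\bl$ for each $\bk$. For these, the mean value theorem for divided differences gives
\[
 B_{\bk\bl}^2\le\frac{\bk!}{\bl!}\binom{\bl}{\bk}^2r^{2m}\le\frac{\bl!}{\bk!}\,r^{2m}\le(j+1)^mr^{2m}.
\]
The other rows contribute $O(r^{2m+2})$ to $\|B_{j+1}\|_F^2$. Hence,
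\[
 C_j\le(1+o(1))\,N\,d^m(j+1)^{m+1/2}\,r^{2m}.
\]

On the other hand, the row of $\Zs^{-1}$ with index $(P,0,\dots,0)$ represents $\sqrt{P!}$ times a divided difference on $P+1$ points of $[-r,r]$. We apply it to the Chebyshev polynomial of degree $P$ for this interval, which is bounded by one and has leading coefficient $2^{P-1}r^{-P}$. By the Cauchy--Schwarz inequality, the squared norm of the row is at least $P!\,4^{P-1}r^{-2P}/(P+1)$. Then \eqref{eq:const} gives
\[
 \const_j\ge\frac{4^{P-1}P!}{(P+1)(j+1)!}\,r^{2m}\ge\frac{4^{P-1}\,r^{2m}}{(j+1)^{m+1}}.
\]
Dividing the two bounds proves the assertion.
\end{proof}

For fixed $d$ and $m$, the new constant thus improves on \eqref{eq:const} by a factor of at least $4^P$, up to a power of $P$, for the same basis and the same degree.

\section{Conclusion and Outlook}\label{sec:con}
In this paper, we have shown that the first neglected block of the HermiteGF expansion, once it is small, controls the entire tail from above and below. The estimate holds for all distinct centers and admissible degrees, and its constant $c_j$ is asymptotically optimal up to a factor $\sqrt2$. It yields a cut-off criterion with asymptotically minimal degree and, for collocation at the centers, a bound for the truncated interpolant.

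Several questions remain. We have not analyzed rounding errors, in particular those in the computation of $B$ and $\theta_j$, and we have not tested the criterion numerically. The best constant in \eqref{eq:key} is not determined. We also do not know whether the factor $(N+1)\varrho_N^2$ under the logarithm in Theorem~\ref{thm:worst} can be removed. Finally, Lemma~\ref{lem:shift} relies on the coefficients being monomials in the centers, and it would be interesting to find a counterpart for the Chebyshev and Mercer expansions of \cite{FLF,FM}.

\end{document}
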